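\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Neff}{N_{\mathrm{eff}}}

\title{Minimax Error of Blind Over-the-Air Federated Learning under Heavy-Tailed Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In over-the-air federated learning without channel knowledge, a server receives the signals of $N$ agents summed with unknown positive weights. The FedCOTA algorithm normalizes this sum by a common pilot, and therefore converges however heavy the tails of the fading are. We determine how far its error can be reduced. Let $\Neff$ be the largest expected value of $(\sum_{i\le n}\alpha_i)^2/\sum_{i\le n}\alpha_i^2$ over $n\le N$, where the $\alpha_i$ are the channel coefficients. For strongly convex costs in fixed dimension, the minimax mean squared error after $K$ rounds is of order $1/(K\Neff)$, for all $K$ from order $\log N$ to order $N$. The lower bound covers all nonlinear protocols with full feedback, unlimited power and a noiseless receiver. Its constants are uniform over all distributions of the large-scale gain, with no moment condition. FedCOTA can miss this rate by a factor of order $N$. It attains the rate once the server limits participation and discards rounds with a large pilot. Finally, the minimax error is zero exactly when there are at least $N$ channel uses.
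\end{abstract}

\section{Introduction}

When many agents train a model together over a wireless uplink, giving each of them its own slot is expensive. Over-the-air computation lets them transmit together and leaves the summation to the channel. The channel, however, weights each signal by a fading coefficient, and estimating all coefficients is expensive as well.

One can instead leave the coefficients unknown. Sery and Cohen \cite{sery} analyze gradient descent without gain compensation, and their error bound contains the variance of the fading divided by the number of agents. Heavy-tailed additive interference is treated in \cite{yang}, still with fading of finite variance. Oksuz, Molinari, Sprekeler and Raisch \cite{oksuz} propose FedCOTA, in which the server divides the received sum by a received pilot. The normalized coefficients $h_i=\alpha_i/\sum_j\alpha_j$ lie in $[0,1]$ and have mean $1/N$ by symmetry. Although \cite{oksuz} assigns a mean and a variance to the fading, its convergence proof uses neither.

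This matters because agents that do not know their channels cannot perform power control. For an agent placed at random in a disc, with a power-law path loss of exponent at least two, the gain has infinite variance. It is then unclear how many agents the channel effectively averages, and whether a better protocol could average more.

Published lower bounds that we know of do not answer this question. Those for over-the-air optimization \cite{jmt,jha} and estimation \cite{lee} concern Gaussian channels without fading, and rest on receiver noise, power constraints and sampling noise. For non-coherent channels, \cite{dahl} compares and optimizes variances within specific families of encoders. In the model of \cite{oksuz}, the only obstacle is the unknown fading. The channel has infinite capacity, and the agents keep the same data in every round, so feedback could conceivably help a great deal.

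Our contributions are the following.
\begin{itemize}
\item We prove that the minimax error is of order $1/(K\Neff)$, where
\begin{equation}\label{eq:neff}
\Neff=\max_{1\le n\le N}\E\left[\frac{(\alpha_1+\dots+\alpha_n)^2}{\alpha_1^2+\dots+\alpha_n^2}\right].
\end{equation}
The ratio is $1/\|h\|^2$ for $n$ agents, which is Kish's effective sample size \cite{kish}. The result is non-asymptotic and holds for every distribution of the large-scale gain.
\item The error of FedCOTA is governed by the arithmetic mean of $\|h\|^2$, whereas \eqref{eq:neff} involves its harmonic mean. We show that the gap can be of order $N$, and close it without changing the form of the transmitted signals.
\item We show that arbitrarily small error is achievable if and only if the total number of channel uses is at least $N$. Hence the range of $K$ in the lower bound is optimal up to a constant.
\end{itemize}

The main step is an approximate version of the cut-and-paste property of communication protocols \cite{byjks}, which was brought to distributed estimation in \cite{bgmnw}. That property says that the likelihood of a transcript factorizes over the agents, and superposition destroys it. We measure its failure for each pair of agents, and show that the total over all pairs grows by $O(\Neff)$ per round in fixed dimension. We then correlate the estimation error with a score, as in the van Trees inequality \cite{gill} and in fingerprinting arguments \cite{su}. Leverage scores are used to hide one coordinate behind noise in the others, as in lower bounds for linear sketches (e.g., \cite{cs}).

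Section II states the problem. Section III presents the algorithm and the bounds. Section IV works out the near--far example, and Section V concludes.

\subsection*{Notation}
We write $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. The Euclidean norm is $\|\cdot\|$, and $\mathbf P_\Theta$ is the projection onto $\Theta$. Probability laws are identified with their densities with respect to a common dominating measure, and $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The positive constants $c,C$ may change from line to line. Outside Section IV, they depend only on the law of the small-scale factor $R$ in Assumption~\ref{as:fading}. We write $a\asymp b$ if $cb\le a\le Cb$.

\section{Problem Description}

\subsection{Federated Learning with Constraints}

Agent $i\in\{1,\dots,N\}$, $N\ge2$, holds a cost $f_i:\R^m\to\R$. The server seeks the minimizer $\theta^*$ of $\mathcal L=\frac1N\sum_if_i$ over a set $\Theta$. Fix $0<\mu\le L$ and $G>0$.

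\begin{assum}\label{as:set}
The set $\Theta\subset\R^m$ is convex and compact, with diameter $D\ge2G/\mu$.
\end{assum}

\begin{assum}\label{as:cost}
Each $f_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $\frac1N\sum_i\|\nabla f_i(\theta)-\nabla\mathcal L(\theta)\|^2\le G^2$ for $\theta\in\Theta$.
\end{assum}

Choose coordinates so that $\Theta$ contains $\pm(G/\mu)e_1$, where $e_1$ is the first unit vector. All our lower bounds use the costs
\begin{equation}\label{eq:hard}
f_i(\theta)=\frac\mu2\Big\|\theta-\frac G\mu x_ie_1\Big\|^2,\qquad x_i\in[-1,1].
\end{equation}
They satisfy Assumption~\ref{as:cost}, and $\theta^*=\frac{G}{\mu N}Se_1$ with $S=\sum_ix_i$.

\subsection{Over-the-Air Communication}

As in \cite{oksuz}, a round consists of $d=m+1$ real channel uses with the same coefficients. In round $k=1,\dots,K$, agent $i$ sends $s_i(k)\in\R^d$ and the server receives
\[
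y(k)=\sum_{i=1}^N\alpha_i(k)s_i(k).
\]

\begin{assum}\label{as:fading}
The $\alpha_i(k)$ are independent copies of $\alpha=AR$, where $A$ and $R$ are independent and positive. The small-scale factor $R$ satisfies $\E R^2<\infty$ and has a density that is bounded away from zero on some interval. The large-scale gain $A$ has an arbitrary law, which may depend on $N$.
\end{assum}

For instance, $R$ may be Rayleigh, Rice or Nakagami.

A \emph{protocol} lets $s_i(k)$ be any function of $i$, of $f_i$, of $y(1),\dots,y(k-1)$, and of a shared random seed independent of the fading. The output $\hat\theta$ is a function of $y(1),\dots,y(K)$ and the seed. We require only measurability for each fixed $f_i$. The protocol may depend on the law of $\alpha$. The minimax error is
\[
\mathcal E(K)=\inf_{\text{protocols}}\ \sup_{f_1,\dots,f_N}\E\|\hat\theta-\theta^*\|^2,
\]
with the supremum over costs satisfying Assumption~\ref{as:cost}. Assumptions~\ref{as:set}--\ref{as:fading} hold throughout.

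\begin{remark}
Lower bounds on $\mathcal E(K)$ remain valid under power constraints or limited feedback. They also hold with independent receiver noise, which a protocol can simulate from its seed.
\end{remark}

\section{Gated FedCOTA and Its Optimality}

\subsection{Algorithm}

\emph{Gated FedCOTA} has two parameters, a group size $n\le N$ and a threshold $t\in(0,\infty]$. Starting from any $\theta\in\Theta$, it repeats the following steps $K$ times and outputs the final $\theta$.
\begin{enumerate}
\item The server draws a uniformly random set of $n$ agents. If $j-1$ rounds have been accepted so far, it broadcasts $\theta$ and the step size $\eta_j=1/(\mu w_j)$, where $w_j=L/\mu+(j-\lceil K/8\rceil)_+$.
\item Each selected agent sends $(\theta-\eta_j\nabla f_i(\theta),\,1)$, and the others are silent. The server receives $(\theta^{\rm rec},\varrho^{\rm rec})$.
\item If $\varrho^{\rm rec}\le t$, the server accepts the round and sets $\theta\leftarrow\mathbf P_\Theta(\theta^{\rm rec}/\varrho^{\rm rec})$. Otherwise it keeps $\theta$.
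\end{enumerate}
For $n=N$ and $t=\infty$, this is FedCOTA with different step sizes. Tuning the number of simultaneous transmitters to the fading goes back at least to \cite{at}. The gate removes rounds in which a few coefficients dominate. It causes no bias, because the pilot is symmetric in the agents.

\subsection{Preliminaries}

The first lemma extends \cite[Lemma 2]{oksuz} to second moments.

\begin{lemma}\label{lem:exch}
Let $h\in[0,1]^N$ be exchangeable with $\sum_ih_i=1$, and let $g_1,\dots,g_N$ be vectors with average $\bar g$. Then $\E\sum_ih_ig_i=\bar g$ and
\[
\E\Big\|\sum_ih_ig_i-\bar g\Big\|^2=\frac vN\sum_i\|g_i-\bar g\|^2,\qquad v=\frac{N\E\|h\|^2-1}{N-1}\le\E\|h\|^2.
\]
\end{lemma}
\begin{proof}
By symmetry, $\E h_i=1/N$. The covariance of $h$ is permutation invariant and annihilates the all-ones vector $\one$, so it is a multiple of $\mathrm{Id}-\one\one^T/N$. Its trace is $\E\|h\|^2-1/N$, so the multiple is $v/N$. The last inequality follows from $\|h\|^2\le1$.
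\end{proof}

In place of moments we use
\[
\phi_q(u)=\E(1\wedge u\alpha)^q\quad(q=1,2),\qquad
\Gamma=\sup_{u>0}\frac{\phi_1(u)}{\phi_2(u)+1/N}.
\]
With $\phi_q(\infty)=1$, we have $\Gamma\ge1/2$ and
\begin{equation}\label{eq:gamma}
\phi_1(u)\le\Gamma\big(\phi_2(u)+1/N\big)\qquad\text{for all }u\in[0,\infty].
\end{equation}
Lemma~\ref{lem:equiv} will show that $\Gamma^2\asymp\Neff$.

\begin{lemma}\label{lem:gate}
There are $n\le N$ and $t\in(0,\infty]$ such that $\varrho=\sum_{i\le n}\alpha_i$ and $h=(\alpha_i/\varrho)_{i\le n}$ satisfy
\[
\Prob(\varrho\le t)\ge\tfrac12,\qquad \E\big[\|h\|^2\,\big|\,\varrho\le t\big]\le C/\Gamma^2 .
\]
\end{lemma}
\begin{proof}
Choose $u$ with $\phi_1(u)\ge\Gamma q/2$, where $q=\phi_2(u)+1/N$. If $q>1/4$, then $\Gamma\le8$, and we take $n=1$, $t=\infty$. Otherwise set
\[
n=\lfloor1/(4q)\rfloor,\quad X_i=u\alpha_i,\quad\bar X_i=1\wedge X_i,\quad M=n\phi_1(u),\quad t=(M+1)/u.
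\]
Then $\sum_{i\le n}\E\bar X_i=M\ge\Gamma/16$ and $\sum_{i\le n}\E\bar X_i^2\le1/4$. Some $X_i$ exceeds $1$ with probability at most $1/4$. By Chebyshev's inequality, $\sum_i\bar X_i>M+1$ also has probability at most $1/4$. This proves the first claim.

Condition on a value $X_i\ge4$. The event $\varrho\le t$ forces $\sum_{j\ne i}\bar X_j$ below its mean by at least $X_i-2\ge X_i/2$, which has probability at most $X_i^{-2}$. Thus, for all values of $X_i$,
\[
\E[X_i^2\one_{\{\varrho\le t\}}\mid X_i]\le16\bar X_i^2 ,
\]
and so $\E[\one_{\{\varrho\le t\}}\sum_iX_i^2]\le4$. Chebyshev's inequality also gives $\Prob(\sum_iX_i<M/2)\le M^{-2}$. On this event we use $\|h\|^2\le1$, and off it $\|h\|^2\le4M^{-2}\sum_iX_i^2$. Hence $\E[\|h\|^2\one_{\{\varrho\le t\}}]\le17/M^2$.
\end{proof}

For the lower bound, we reveal part of the fading after each round. Moving a constant factor from $R$ to $A$, we may assume that the density of $R$ is at least $\varepsilon\psi^2$, where $\varepsilon\in(0,1)$ and $\psi\ge0$ is smooth and supported in $[1,2]$, with $\int\psi^2=1$. We can therefore generate $R_i$ by drawing a label $\chi_i\sim\mathrm{Bernoulli}(\varepsilon)$, and sampling from $\psi^2$ if $\chi_i=1$ and from the remaining law otherwise. Put
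\[
(a_i,U_i)=\begin{cases}(A_i,R_i),&\chi_i=1,\\(\alpha_i,1),&\chi_i=0,\end{cases}
\qquad\sigma=(\chi_i,a_i)_{i\le N}.
\]
Then $\alpha_i=a_iU_i\in[a_i,2a_i]$. Given $\sigma$, the $U_i$ with $\chi_i=1$ are independent with density $\psi^2$. Since $(1\wedge uAR)^2\le(1+R^2)(1\wedge uA)^2$, we have
\begin{equation}\label{eq:split}
\phi_2(u)\le C\,\E\big[\chi_i(1\wedge ua_i)^2\big]\qquad\text{for all }u\in[0,\infty].
\end{equation}

For fixed signals $s=(s_1,\dots,s_N)$ in $\R^d$, let $p_s$ be the law of $(\sigma,\sum_i\alpha_is_i)$, and let $b_l=\chi_la_ls_l$. For a set $I$ of agents and $z\in\R^d$, define
\[
|z|_I=\min\Big\{\|v\|:\ z=\sum_{l\notin I}v_lb_l\Big\},\qquad\min\emptyset=\infty.
\]
This measures how hard it is for the agents outside $I$ to mask a shift by $z$. Averaging over $\sigma$, define
\[
\gamma_i(s)=\E\big(1\wedge a_i|s_i|_{\{i\}}\big)^2,\qquad
\gamma_{ij}(s)=\E\Big[\big(1\wedge a_i|s_i|_{\{i,j\}}\big)\big(1\wedge a_j|s_j|_{\{i,j\}}\big)\Big].
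\]

\begin{lemma}\label{lem:round}
Let $i\ne j$. Let $s^i$, $s^j$ and $s^{ij}$ arise from $s$ by replacing $s_i$ with $s_i'$, $s_j$ with $s_j'$, or both. Then
\begin{gather}
H^2(p_s,p_{s^i})\le C\big(\gamma_i(s)+\gamma_i(s^i)\big),\label{eq:one}\\
\int|p_s-p_{s^i}-p_{s^j}+p_{s^{ij}}|+\int|\sqrt{p_s}-\sqrt{p_{s^i}}|\,|\sqrt{p_s}-\sqrt{p_{s^j}}|
\le C\sum_{\tilde s\in\{s,s^i,s^j,s^{ij}\}}\gamma_{ij}(\tilde s).\label{eq:two}
\end{gather}
\end{lemma}
\begin{proof}
Let $I=\{i,j\}$, and condition on $\sigma$, $U_i$ and $U_j$. The remaining random $U_l$ have density $\Psi^2$, where $\Psi$ is a tensor power of $\psi$. Let $\xi$ have independent coordinates with the symmetric density $|\hat\psi|^2$, where $\hat\psi$ is the unitary Fourier transform. This density has all moments. By Plancherel's theorem, the directional derivatives of $\Psi$ satisfy
\[
\|\partial_v\Psi\|_2^2=\E(v^T\xi)^2\le C\|v\|^2,\qquad
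\|\partial_v\partial_{v'}\Psi\|_2^2=\E(v^T\xi)^2(v'^T\xi)^2\le C\|v\|^2\|v'\|^2.
\]
The product rule and the Cauchy--Schwarz inequality give $\|\partial_v\partial_{v'}(\Psi^2)\|_1\le C\|v\|\|v'\|$.

Let $q_z$ be the conditional law of $z+\sum_l\alpha_ls_l$. If $z=\sum_{l\notin I}v_lb_l$, this law is obtained by translating the random $U_l$ by $v_l$. Taking images of measures increases neither Hellinger distances nor total variation norms. Therefore
\begin{equation}\label{eq:shift}
H(q_z,q_0)\le C(1\wedge|z|_I),\qquad
\int|q_0-q_z-q_{z'}+q_{z+z'}|\le C(1\wedge|z|_I)(1\wedge|z'|_I).
\end{equation}
For the second bound, use the second derivative if both $|z|_I$ and $|z'|_I$ are at most $1$. If, say, $|z'|_I>1$, bound the integral by $2\int|q_z-q_0|\le4H(q_z,q_0)$.

Take $z=\alpha_i(s_i'-s_i)$ and $z'=\alpha_j(s_j'-s_j)$. Then $1\wedge|z|_I\le2\delta_i$, where
\[
\delta_i=(1\wedge a_i|s_i|_I)+(1\wedge a_i|s_i'|_I),
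\]
and likewise for $j$. Average \eqref{eq:shift} over $U_i,U_j$, using convexity of $H^2$ and of the total variation norm. Given $\sigma$, the two Hellinger distances are then at most $C\delta_i$ and $C\delta_j$, and the first integral in \eqref{eq:two} is at most $C\delta_i\delta_j$. By Cauchy--Schwarz, so is the second. Expanding $\delta_i\delta_j$ and averaging over $\sigma$ proves \eqref{eq:two}. The same argument with $I=\{i\}$ proves \eqref{eq:one}.
\end{proof}

The next lemma holds for all signals, whatever their relative sizes.

\begin{lemma}\label{lem:budget}
For every $s$, we have $\sum_i\gamma_i(s)\le Cd$ and $\sum_{i\ne j}\gamma_{ij}(s)\le Cd^2\Gamma^2$.
\end{lemma}
\begin{proof}
Let $\Sigma=\sum_lb_lb_l^T$, and let $\ell_i=b_i^T\Sigma^+b_i$ be the leverage score of $b_i$, where $\Sigma^+$ is the pseudoinverse. These scores sum to $\operatorname{rank}\Sigma\le d$. By the Sherman--Morrison formula,
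\begin{equation}\label{eq:lev}
\ell_i=\frac{|b_i|_{\{i\}}^2}{1+|b_i|_{\{i\}}^2}\ge\tfrac12\chi_i\big(1\wedge a_i|s_i|_{\{i\}}\big)^2,
\end{equation}
where the fraction is $1$ if $|b_i|_{\{i\}}=\infty$. The quantity $u=|s_i|_{\{i\}}$ is independent of $(\chi_i,a_i)$. Hence $\gamma_i(s)\le\E\phi_2(u)\le C\E\ell_i$ by \eqref{eq:split} and \eqref{eq:lev}, which proves the first claim.

Let $\ell_i^{(j)}$ be the leverage score of $b_i$ after $b_j$ is deleted. Condition on $(\chi_l,a_l)_{l\ne i,j}$, and write $\E'$ for the conditional expectation. Now $u=|s_i|_{\{i,j\}}$ is fixed, and \eqref{eq:gamma}, \eqref{eq:split} and \eqref{eq:lev} give
\[
\E'(1\wedge a_iu)\le\phi_1(u)\le C\Gamma\,\E'\big[\ell_i^{(j)}+1/N\big].
\]
The same holds with $i$ and $j$ exchanged. The variables in the first inequality depend only on $(\chi_i,a_i)$, and those in the second only on $(\chi_j,a_j)$. By independence,
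\begin{equation}\label{eq:gij}
\gamma_{ij}(s)\le C\Gamma^2\,\E\big[(\ell_i^{(j)}+1/N)(\ell_j^{(i)}+1/N)\big].
\end{equation}
We bound $\sum_{i\ne j}\ell_i^{(j)}\ell_j^{(i)}$ deterministically. If $\ell_j\le1/2$, then $\Sigma-b_jb_j^T\succeq\Sigma/2$, so $\ell_i^{(j)}\le2\ell_i$. These terms total at most $\sum_i2\ell_i\sum_{j\ne i}\ell_j^{(i)}\le2d^2$. At most $2d$ indices $j$ have $\ell_j>1/2$, and each contributes at most $\sum_{i\ne j}\ell_i^{(j)}\le d$. The products in \eqref{eq:gij} therefore sum to at most $4d^2+2d+1$.
\end{proof}

\begin{lemma}\label{lem:equiv}
$\Neff\asymp\Gamma^2$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:gate} and Jensen's inequality give $\Neff\ge\frac12\E[\|h\|^{-2}\mid\varrho\le t]\ge c\Gamma^2$. Conversely, fix $n\le N$. Lemma~\ref{lem:budget} holds for signals of any dimension, and we apply it to the scalars $s_i=\one_{\{i\le n\}}$. For distinct $i,j\le n$, we have $|s_i|_{\{i,j\}}\ge(\sum_{l\le n}\alpha_l^2)^{-1/2}$. Hence
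\[
\alpha_i\Big(\sum_{l\le n}\alpha_l^2\Big)^{-1/2}\le2\big(1\wedge a_i|s_i|_{\{i,j\}}\big).
\]
Expanding the square in \eqref{eq:neff} bounds the expectation there by $1+4\sum_{i\ne j}\gamma_{ij}(s)\le C\Gamma^2$.
\end{proof}

\subsection{Analysis of an Arbitrary Protocol}\label{sec:any}

Fix a deterministic protocol and the costs \eqref{eq:hard} with $x\in\{-1,1\}^N$. For $\lambda\in[-\frac12,\frac12]$, draw $x$ from
\[
\pi_\lambda(x)=\prod_i\frac{1+\lambda x_i}2,\qquad\text{and put}\quad\zeta_i=\frac{x_i}{1+\lambda x_i}.
\]
Then $|\zeta_i|\le2$, $\E\zeta_i=0$ and $\E x_i\zeta_i=1$. Write $x^i$ and $x^{ij}$ for $x$ with the indicated signs flipped.

Let $Y=(\sigma(k),y(k))_{k\le K}$ be the transcript together with the revealed fading. Given the past, let $s(k,x)$ be the signals of round $k$ under input $x$, and let $p_{k,x}=p_{s(k,x)}$. We take densities with respect to the average of these $2^N$ kernels. The first $k$ observations then have density $P_{k,x}=\prod_{l\le k}p_{l,x}$. For a fixed past, flipping $x_i$ changes only the signal of agent $i$.

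Define
\[
\Lambda_i(k)=\log\frac{P_{k,x^i}}{P_{k,x}},\qquad
r_i=r_i(x,Y)=e^{\Lambda_i(K)/2}\Big(1-\max_{k\le K}|\Lambda_i(k)|\Big)_+,
\]
with $r_i=0$ if $P_{K,x}P_{K,x^i}=0$. The weight $r_i$ is near $1$ if $x_i$ stays hidden throughout from an observer who knows all other signs. It lies in $[0,1]$. As a function of the path $\Lambda_i(\cdot)$, it is $3$-Lipschitz in the maximum norm and equals $1$ at the zero path. Moreover,
\begin{equation}\label{eq:sym}
\pi_\lambda(x)|\zeta_i|\,r_iP_{K,x}
=\frac12\prod_{l\ne i}\frac{1+\lambda x_l}{2}\cdot\sqrt{P_{K,x}P_{K,x^i}}\,\Big(1-\max_k|\Lambda_i(k)|\Big)_+
\end{equation}
is invariant under $x\mapsto x^i$. Since $\zeta_i=x_i|\zeta_i|$, it follows that
\begin{equation}\label{eq:orth}
\E[\zeta_ir_i\,g(x,Y)]=0\qquad\text{for every bounded $g$ that does not depend on $x_i$}.
\end{equation}

\begin{lemma}\label{lem:single}
$\sum_i\E(1-r_i)^2\le CKd$.
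\end{lemma}
\begin{proof}
Fix $i$. Let $\tau$ be the first $k$ with $|\Lambda_i(k)|\ge1$, or $\infty$ if there is none. Put
\[
H_k=H(p_{k,x},p_{k,x^i}),\qquad V_i=\E\sum_{k\le K}\one_{\{k\le\tau\}}H_k^2,\qquad Z_k=e^{\Lambda_i(k\wedge\tau)/2}.
\]
Then $Z_0=1$ and $Z_k-Z_{k-1}=\one_{\{k\le\tau\}}Z_{k-1}(\sqrt{p_{k,x^i}/p_{k,x}}-1)$. Given $x$ and the past, on $\{k\le\tau\}$ this increment has mean $-Z_{k-1}H_k^2/2$ and second moment at most $eH_k^2$. Thus $Z_k-1=M_k-B_k$, where $M$ is a martingale with $\E M_K^2\le eV_i$, and $B\ge0$ is nondecreasing with $\E B_K\le V_i$.

Since $1\wedge|w|\le3|e^{w/2}-1|$, we have $1-r_i\le9(1\wedge\max_k|Z_k-1|)$. Doob's inequality yields
\[
\E(1-r_i)^2\le C\big(\E\max_kM_k^2+\E B_K\big)\le CV_i.
\]

By \eqref{eq:one}, $H_k^2\le C\gamma_i(s(k,x))+C\gamma_i(s(k,x^i))$. On $\{k\le\tau\}$,
\[
\pi_\lambda(x)P_{k-1,x}\le3e\,\pi_\lambda(x^i)P_{k-1,x^i}.
\]
Substituting $x\mapsto x^i$ therefore gives $\E[\one_{\{k\le\tau\}}\gamma_i(s(k,x^i))]\le3e\,\E\gamma_i(s(k,x))$. Hence $V_i\le C\sum_k\E\gamma_i(s(k,x))$. Sum over $i$ and apply Lemma~\ref{lem:budget}.
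\end{proof}

If the likelihood factorized over the agents, $r_j$ would not depend on $x_i$, and the variables $\zeta_ir_i$ would be orthogonal by \eqref{eq:orth}. The following lemma bounds the total failure of this orthogonality.

\begin{lemma}\label{lem:pair}
$\sum_{i\ne j}|\E[\zeta_ir_i\zeta_jr_j]|\le CKd^2\Gamma^2$.
\end{lemma}
\begin{proof}
Fix $i\ne j$, and let $\Delta=r_j(x,Y)-r_j(x^i,Y)$. The flip $x\mapsto x^i$ preserves \eqref{eq:sym} and $\zeta_j$, and changes the signs of $x_i$ and $\Delta$. Hence
\begin{equation}\label{eq:pair1}
|\E[\zeta_ir_i\zeta_jr_j]|=\tfrac12|\E[\zeta_ir_i\zeta_j\Delta]|
\le2\E[|\zeta_i|r_i\Delta_+]\le4\E[\one_\Omega|\Delta|],
\end{equation}
where $\Omega=\{r_i>0,\ r_j>0\}$. On $\Omega$, define the log cross-ratios
\[
\omega_k=\log\frac{p_{k,x}\,p_{k,x^{ij}}}{p_{k,x^i}\,p_{k,x^j}}\in[-\infty,\infty).
\]
Replacing $x$ by $x^i$ changes $\Lambda_j(k)$ by $\sum_{l\le k}\omega_l$. By the Lipschitz property,
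\begin{equation}\label{eq:pair2}
|\Delta|\le3\Big(1\wedge\sum_k|\omega_k|\Big)\le3\sum_k\one_{\{\sum_{l<k}|\omega_l|<1\}}\,(1\wedge|\omega_k|).
\end{equation}

Let $\mathcal C=\{x,x^i,x^j,x^{ij}\}$. When $\Omega$ holds and the $k$-th indicator in \eqref{eq:pair2} is $1$, both of the following events occur:
\begin{align*}
\mathcal A_k&=\big\{P_{k-1,x}\le e^3P_{k-1,x'}\text{ for all }x'\in\mathcal C\big\},\\
\mathcal B_k&=\big\{p_{k,x^i}/p_{k,x}\text{ and }p_{k,x^j}/p_{k,x}\text{ lie in }[e^{-2},e^2]\big\}.
\end{align*}
For $x'=x^{ij}$, this uses $\log(P_{k-1,x^{ij}}/P_{k-1,x})=\Lambda_i(k-1)+\Lambda_j(k-1)+\sum_{l<k}\omega_l$. Note that $\mathcal A_k$ is determined by $x$ and the past.

Drop the index $k$ from the one-round densities. We have $1\wedge|\omega_k|\le2|e^{\omega_k}-1|$ and
\[
p_xp_{x^{ij}}-p_{x^i}p_{x^j}=p_x(p_x-p_{x^i}-p_{x^j}+p_{x^{ij}})-(p_x-p_{x^i})(p_x-p_{x^j}).
\]
On $\mathcal B_k$, the densities $p_x,p_{x^i},p_{x^j}$ are comparable, so
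\[
p_x\,(1\wedge|\omega_k|)\le C|p_x-p_{x^i}-p_{x^j}+p_{x^{ij}}|+C|\sqrt{p_x}-\sqrt{p_{x^i}}|\,|\sqrt{p_x}-\sqrt{p_{x^j}}|.
\]
Integrating over the $k$-th observation and using \eqref{eq:two}, we obtain
\begin{equation}\label{eq:pair3}
\E\big[\one_{\mathcal A_k\cap\mathcal B_k}(1\wedge|\omega_k|)\big]
\le C\,\E\Big[\one_{\mathcal A_k}\sum_{x'\in\mathcal C}\gamma_{ij}(s(k,x'))\Big]
\le C\,\E\gamma_{ij}(s(k,x)).
\end{equation}
The last step substitutes $x\mapsto x'$ in each of the four terms, using $\pi_\lambda(x)P_{k-1,x}\le9e^3\pi_\lambda(x')P_{k-1,x'}$ on $\mathcal A_k$.

By \eqref{eq:pair1}--\eqref{eq:pair3}, $|\E[\zeta_ir_i\zeta_jr_j]|\le C\sum_k\E\gamma_{ij}(s(k,x))$. All pairs now refer to the same signals, namely those actually sent. Lemma~\ref{lem:budget} completes the proof.
\end{proof}

\subsection{The Minimax Error}

The lemmas combine into our main result.

\begin{thm}\label{thm:main}
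There are $c,C>0$, depending only on the law of $R$, such that the following hold.
\begin{itemize}
\item[$(i)$] If $K(m+1)\le cN$, then
\[
\mathcal E(K)\ge\frac{c}{(m+1)^2}\cdot\frac{G^2}{\mu^2K\Neff}.
\]
\item[$(ii)$] For every $K$, gated FedCOTA with $n$ and $t$ from Lemma~\ref{lem:gate} satisfies
\[
\E\|\hat\theta-\theta^*\|^2\le\frac{CG^2}{\mu^2K\Neff}+2D^2e^{-\mu K/(8L)}.
\]
\end{itemize}
In particular, for fixed $m$, the minimax error is of order $G^2/(\mu^2K\Neff)$ whenever
\begin{equation}\label{eq:range}
\frac{16L}\mu\log\frac{2\mu DN}G\le K\le\frac{cN}{m+1}.
\end{equation}
\end{thm}
\begin{proof}
$(i)$ Draw $\lambda$ from the density $\rho(\lambda)=2\cos^2(\pi\lambda)$ on $[-\frac12,\frac12]$, and then $x$ from $\pi_\lambda$. Write $\E_\lambda$ for the expectation given $\lambda$. Put $F=(\mu N/G)e_1^T\hat\theta$ and
\[
\mathcal R=\int\E_\lambda(S-F)^2\rho(\lambda)\,d\lambda.
\]
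The worst-case error is at least $G^2\mathcal R/(\mu N)^2$. To bound $\mathcal R$ from below, we may fix the seed and clip $F$ to $[-N,N]$. Section~\ref{sec:any} then applies for each $\lambda$.

As a function of $(x,Y)$, $S-x_i-F$ does not depend on $x_i$. By \eqref{eq:orth} and Lemma~\ref{lem:single},
\begin{equation}\label{eq:corr}
\E_\lambda\Big[(S-F)\sum_i\zeta_ir_i\Big]=\sum_i\E_\lambda[x_i\zeta_ir_i]
\ge N-2\sum_i\E_\lambda(1-r_i)\ge N-C\sqrt{NKd}\ge\frac N2,
\end{equation}
provided that $Kd/N$ is below a small constant.

Write $\sum_i\zeta_ir_i=\sum_i\zeta_i+W$, where $W=\sum_i\zeta_i(r_i-1)$. For $i\ne j$, independence gives $\E_\lambda[\zeta_i\zeta_j]=0$, and \eqref{eq:orth} gives $\E_\lambda[\zeta_ir_i\zeta_j]=0$. Lemmas~\ref{lem:single} and \ref{lem:pair} thus yield
\[
\E_\lambda W^2\le4\sum_i\E_\lambda(1-r_i)^2+\sum_{i\ne j}\E_\lambda[\zeta_ir_i\zeta_jr_j]\le CKd^2\Gamma^2.
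\]
Next, $\sum_i\zeta_i=\partial_\lambda\log\pi_\lambda(x)$, so $\E_\lambda[(S-F)\sum_i\zeta_i]=\partial_\lambda\E_\lambda[S-F]$. The density $\rho$ vanishes at the endpoints, and $\int\rho'^2/\rho=4\pi^2$. Integration by parts and Cauchy--Schwarz give
\[
\int\rho\,\partial_\lambda\E_\lambda[S-F]\,d\lambda=-\int\rho'\,\E_\lambda[S-F]\,d\lambda\le2\pi\sqrt{\mathcal R}.
\]
Averaging \eqref{eq:corr} over $\lambda$ now shows that $N/2\le\sqrt{\mathcal R}\,(2\pi+Cd\Gamma\sqrt K)$. Since $\Gamma\ge1/2$, we get $\mathcal R\ge cN^2/(Kd^2\Gamma^2)$. Lemma~\ref{lem:equiv} proves $(i)$.

$(ii)$ Extend the normalized coefficients by zero to the silent agents, and condition on which rounds are accepted. The vectors $h$ of the accepted rounds are then independent and exchangeable, and $\E\|h\|^2\le C/\Neff$ by Lemmas~\ref{lem:gate} and \ref{lem:equiv}. An accepted round performs
\[
\theta\leftarrow\mathbf P_\Theta\Big(\theta-\eta_j\sum_ih_i\nabla f_i(\theta)\Big).
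\]
For $\eta\le1/L$, the map $\theta\mapsto\theta-\eta\nabla\mathcal L(\theta)$ is $(1-\eta\mu)$-Lipschitz. Also, $\theta^*=\mathbf P_\Theta(\theta^*-\eta\nabla\mathcal L(\theta^*))$, and $\mathbf P_\Theta$ is non-expansive. By Lemma~\ref{lem:exch}, the mean squared error $E_j$ after $j$ accepted rounds satisfies
\[
E_j\le(1-1/w_j)^2E_{j-1}+V/w_j^2,\qquad V=CG^2/(\mu^2\Neff).
\]
Since $w_j\ge1$ and $w_{j-1}\ge w_j-1$, induction gives $E_j\le D^2\prod_{l\le j}(1-1/w_l)^2+V/w_j$. For $j\ge K/4$, this is at most $D^2e^{-\mu K/(4L)}+8V/K$. By Hoeffding's inequality, fewer than $K/4$ rounds are accepted with probability at most $e^{-K/8}$, and the squared error is then at most $D^2$. This proves $(ii)$.

Under \eqref{eq:range}, the exponential term is at most $G^2/(\mu N)^2\le G^2/(\mu^2K\Neff)$, because $K\le N$ and $\Neff\le N$.
\end{proof}

Tuning the step sizes of FedCOTA cannot replace the gate.

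\begin{thm}\label{thm:fedcota}
Let $h=(\alpha_i/\sum_{j\le N}\alpha_j)_{i\le N}$. For every initial point in $\Theta$ and every deterministic sequence of step sizes in $(0,1/L]$, the worst-case error of FedCOTA after $K$ rounds is at least
\[
\frac{2G^2}{9\mu^2(K+1)}\Big(\E\|h\|^2-\frac1N\Big).
\]
\end{thm}
\begin{proof}
In \eqref{eq:hard}, give $\lceil N/2\rceil$ agents a common value $x_i\in\{-1,1\}$ and the others the value $0$. The empirical variance of $x$ is at least $2/9$. Choose the sign so that the initial point $\theta_0$ satisfies $\|\theta_0-\theta^*\|\ge G/(2\mu)$. Each update is a convex combination of the current point and $z_k=(G/\mu)\sum_ih_i(k)x_ie_1\in\Theta$, so the projection is inactive. The output is thus $c_0\theta_0+\sum_{k=1}^Kc_kz_k$ with deterministic convex weights. By Lemma~\ref{lem:exch}, its error is at least
\[
\frac{G^2}{\mu^2}\Big(\frac{c_0^2}4+\frac{2v}9\sum_{k=1}^Kc_k^2\Big)\ge\frac{2vG^2}{9\mu^2(K+1)},
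\]
where $\E\|h\|^2-1/N\le v\le1$.
\end{proof}

The upper limit in \eqref{eq:range} can be improved only in its constant.

\begin{thm}\label{thm:zero}
$\mathcal E(K)=0$ if and only if $K(m+1)\ge N$.
\end{thm}
\begin{proof}
The proof is in the Appendix.
\end{proof}

\section{Example: The Near--Far Effect}

In each round, place the agents independently and uniformly in the unit disc around the server. Let $R$ be Rayleigh, and let $A=\mathrm{dist}^{-\nu/2}$, where $\nu$ is the path-loss exponent. Then $\Prob(\alpha>z)\asymp z^{-\beta}$ for $z\ge1$, with $\beta=4/\nu$. In this section, constants may depend on $\nu$ and $m$, $N$ is large, and $K$ lies in the range \eqref{eq:range}.

For $u\le1/2$, the formula $\phi_q(u)=\int_0^1qz^{q-1}\Prob(\alpha>z/u)\,dz$ gives
\[
\phi_q(u)\asymp u^{q\wedge\beta}\quad(\beta\ne q),\qquad\phi_q(u)\asymp u^q\log(1/u)\quad(\beta=q).
\]
Here $\phi_1$ is increasing, and $\phi_1/\phi_2$ is nonincreasing up to constants. Hence $\Gamma\asymp N\phi_1(u)$ at the point where $\phi_2(u)=1/N$. Theorem~\ref{thm:main} gives the second column of Table~\ref{tab:rates}.

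For FedCOTA, let $z$ be a median of $\sum_{i\ge2}\alpha_i$. Then
\[
\E\|h\|^2=N\E h_1^2\ge\frac N8\,\Prob(\alpha\ge z).
\]
For $1<\beta<2$, Markov's inequality gives $z\le CN$. For $\beta=1$, truncation at $CN$ gives $z\le CN\log N$. Theorem~\ref{thm:fedcota} then gives the third column for $2<\nu\le4$, and its other entries follow from the second column. Precise asymptotics of $\E\|h\|^2$ are known \cite{albrecher}.

\begin{table}[h]
\centering
\caption{Order of the worst-case error, in units of $G^2/(\mu^2K)$.}\label{tab:rates}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
Path-loss exponent & Minimax, attained by gated FedCOTA & FedCOTA, at least\\\hline
$\nu=2$ & $N^{-1}\log N$ & $N^{-1}\log N$\\
$2<\nu<4$ & $N^{-(2-\nu/2)}$ & $N^{-(4/\nu-1)}$\\
$\nu=4$ & $(\log N)^{-2}$ & $(\log N)^{-1}$\\
$\nu>4$ & $1$ & $1$
\end{tabular}
\end{table}

In these units, polling one random agent per round has error of order $1$. For $\nu=3$, the best protocol improves on polling by a factor of order $N^{1/2}$, while FedCOTA gains at most $N^{1/3}$. For $\nu>4$, no use of superposition, coding or feedback gains more than a constant factor.

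\begin{remark}
The gap between the two columns is caused by rare, very large gains. The minimax column does not need them. Capping $A$ at $N^{\nu/4}$, the typical gain of the nearest agent, changes $\phi_q(u)$ by at most $C/N$ and leaves the order of $\Gamma$ unchanged. Theorem~\ref{thm:main} still applies, since it is uniform in the law of $A$.
\end{remark}

\begin{remark}
Let $A=N^2$ with probability $1/N$, and $A=1$ otherwise. With probability bounded away from zero, no gain is large, so $\Neff\asymp N$. Likewise, with probability bounded away from zero, exactly one gain is large, so $\E\|h\|^2\asymp1$. FedCOTA then exceeds the minimax error by a factor of order $N$.
\end{remark}

\section{Conclusion}

Over an unknown positive channel, one round is worth about $\Neff$ randomly sampled agents, and no protocol does better until the number of channel uses is of order $N$. The signals of FedCOTA suffice to reach this limit, provided that participation is limited and the pilot is also used to reject rounds.

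Several questions remain. Our bounds differ by a factor of order $(m+1)^2$, so the dependence on the dimension is open. Between $cN$ and $N$ channel uses, our only lower bound is that the error is positive. Finally, the parameters $n$ and $t$ depend on the law of the fading, and we have kept the independence across rounds assumed in \cite{oksuz}.

\section{Appendix: Proof of Theorem \ref{thm:zero}}

Suppose that $Kd\ge N$, and give each agent one channel use of its own. Fix $\epsilon>0$, $B>1$ and a dense sequence $g_1,g_2,\dots$ in the space of continuous functions on $\Theta$. Agent $i$ finds the first $j$ with $\sup_\Theta|f_i-g_j|\le\epsilon$ and sends $B^{-2j}$. The server recovers $j$ whenever $1/B<\alpha<B$, and it minimizes the average of the decoded functions over $\Theta$. If all indices are correct, then $\mathcal L(\hat\theta)-\mathcal L(\theta^*)\le2\epsilon$. By strong convexity, the mean squared error is at most
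\[
4\epsilon/\mu+D^2N\,\Prob(|\log\alpha|\ge\log B),
\]
which can be made arbitrarily small.

Now suppose that $Kd\le N-1$. Use the costs \eqref{eq:hard} with $x_i$ independent and uniform on $\{1/Q,2/Q,\dots,1\}$, where the integer $Q$ is chosen below. Fix the seed, and put $F=(\mu N/G)e_1^T\hat\theta$.

In each round, consider the leverage scores of $s_1(k),\dots,s_N(k)$. Over all agents and rounds, they sum to at most $N-1$. Some agent therefore has leverage at most $1-1/N$ in every round. Fix an agent $i$ for which this happens with probability at least $1/N$. By the identity in \eqref{eq:lev}, in each such round
\[
s_i(k)=\sum_{j\ne i}v_js_j(k),\qquad\|v\|\le\sqrt N,
\]
where $v$ is determined by $x$ and the past.

The coefficient $\alpha$ has a density $\varphi$, because $R$ has one. Choose $B$ so that, with probability at least $1-1/(2N)$, all $NK$ coefficients satisfy $\alpha\le B$ and $\varphi(\alpha)\le B$. Call a round \emph{good} if its coefficients satisfy these bounds and agent $i$ has leverage at most $1-1/N$. The event $\mathcal G$ that all rounds are good has probability at least $1/(2N)$.

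In a good round, $y(k)=\sum_{j\ne i}z_js_j(k)$, where $z_j=\alpha_j(k)+v_j\alpha_i(k)\in[-B',B']$ and $B'=B(1+\sqrt N)$. Given $x$, the past and $\alpha_i(k)$, the law of $z$ restricted to a good round has density at most $B^{N-1}$. It is thus at most $(2BB')^{N-1}$ times the uniform law on $[-B',B']^{N-1}$.

Let $\tilde P$ be the law of $(y(k))_{k\le K}$ when agent $i$ is silent and the other coefficients are drawn from this uniform law. It does not depend on $x_i$. Multiplying the bounds over the rounds gives
\[
\Prob\big((y(k))_{k\le K}\in\cdot\,,\ \mathcal G\ \big|\ x\big)\le C_0\tilde P(\cdot),\qquad C_0=(2BB')^{(N-1)K}.
\]
Given the outputs and $(x_j)_{j\ne i}$, at most one value of $x_i$ satisfies $|S-F|<1/(2Q)$. Hence $\Prob(\mathcal G,\ |S-F|<1/(2Q))\le C_0/Q$. With $Q=\lceil4NC_0\rceil$, we obtain $\Prob(|S-F|\ge1/(2Q))\ge1/(4N)$. Since $Q$ depends on neither the protocol nor the seed,
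\[
\mathcal E(K)\ge\frac{G^2}{16\mu^2N^3Q^2}>0.
\]

\end{document}
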